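# The Critical Number of Cues in Subgraph Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A dense Erdős–Rényi subgraph is hidden in a larger and sparser one, and the detector is told $m$ of its nodes, called cues. Kadavankandy, Avrachenkov, Cottatellucci and Sundaresan showed that a constant fraction of cues lets Belief Propagation succeed below the computational barrier of this problem. We determine how many cues are needed. The answer $m^*$ is a single variational formula in the Rényi divergences, of orders between 1 and 2, of the two edge distributions. Above $m^*$ a nearly linear-time algorithm recovers the subgraph. Below $m^*$ low-degree estimators fail, even if they use the cues in an arbitrary way. For instances polynomially inside the hard phase, the two bounds agree in the leading constant when the ratio of the edge probabilities is bounded, and up to logarithmic factors for any ratio. For a bounded ratio, a reduction from the problem without cues gives a conditional lower bound of the same order for all polynomial-time algorithms. This bound is sharp when the cues are a constant fraction of the subgraph. It shows that no such fraction, however close to one, removes the barrier.

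**Keywords:** hidden community, side-information, computational barrier, Rényi divergence, low-degree polynomials

## 1 Introduction

### 1.1 Problem Motivation

A search for a small, tightly connected group in a network often starts from a few known members. These may be confirmed fraudulent accounts, or proteins known to lie in one complex. Each such label has a cost, so one wants to know how many to collect.

The planted model makes the question precise. For a wide range of parameters the graph determines the hidden group, yet no efficient algorithm is known to find it. In this range the purpose of cues is to make the computation feasible. Kadavankandy et al. [1] showed that they can do so, and asked about parameters that scale with the graph size and about dense graphs. We treat sparse and dense graphs together and locate the number of cues at which the problem becomes tractable.

### 1.2 Previous works

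Consider $n$ nodes, of which about $K=\kappa n$ form the community. Edges have probability $p$ inside the community and $q<p$ elsewhere. Put $\lambda=K^2(p-q)^2/(nq)$.

Without cues, Montanari [2] and Hajek, Wu and Xu [3] identified $\lambda=1/e$ as the threshold for Belief Propagation (BP). It lies far above the information limit [4]. Schramm and Wein [5] and Sohn and Wein [6] proved corresponding lower bounds for low-degree polynomials. Recovery is conjectured to be hard for all efficient algorithms when $K\gg\sqrt n$ and $\lambda$ is polynomially small [7, 8].

For $K\le\sqrt n$ the relevant threshold is instead the log-density threshold of Bhaskara et al. [9]. Low-degree hardness below it is due to Dhawan, Mao and Wein [10] for testing and to Fu and Sohn [11] for recovery. Chin et al. [12] found a related condition with a fractional exponent for block models with many communities.

With cues, [1] proves that BP has vanishing error for each fixed $\lambda>0$ and each fixed fraction of cues. The limit there is $n\to\infty$, then large degrees, then $\kappa\to0$. Saad and Nosratinia [13] found information limits with general node features. For features with a fixed bounded likelihood ratio they also showed that, in the BP threshold, $\lambda$ is multiplied by the second moment of that ratio.

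Far below the barrier, the edges to the cues must have a large likelihood ratio to be of use. We will see that the second-moment rule can then underestimate the number of cues by a power of $n$. To our knowledge, the critical number of cues has not been determined before in this range.

### 1.3 Summary of Results

For $s\ge0$ define

$$
\lambda_s=\frac{K(p-q)^2}{p}\Big(\frac{Kp}{nq}\Big)^{s},\qquad
M_s=p\Big(\frac pq\Big)^s+(1-p)\Big(\frac{1-p}{1-q}\Big)^s .
$$

Thus $\lambda_1=\lambda$, and $s^{-1}\log M_s$ is the Rényi divergence of order $1+s$. We show that the effective signal-to-noise ratio (SNR) with $m$ cues, and the resulting critical number of cues, are

$$
\Lambda(m)=\min_{0\le s\le1}\lambda_sM_s^m,\qquad
m^*=\sup_{0<s\le1}\frac{\log(1/\lambda_s)}{\log M_s}. \tag{1}
$$

1. If $\Lambda(m)$ exceeds a constant times $\log^5(1/\kappa)$, a nearly linear-time algorithm recovers the community (Theorem 1).
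2. If $\Lambda(m)$ is small, low-degree estimators fail (Theorem 2). Both results are non-asymptotic.
3. The transition therefore occurs at $m^*$ cues. It is located within a factor $1+o(1)$ for bounded $p/q$, and within a power of $\log(1/\kappa)$ in general (Theorem 3).
4. For bounded $p/q$, an efficient algorithm that uses a small constant times $m^*$ cues would break the barrier without any cues. When the cues are a constant fraction of the community, the same holds for $(1-\epsilon)m^*$ cues (Theorem 4).
5. With a fraction $\alpha$ of cues of reliability $\beta$, as in [1], the computational threshold exceeds that of exhaustive search by a factor of at least $(1+\alpha\beta)/(2\alpha\beta)>1$ (Theorem 5).

The low-degree bounds are unconditional but concern a restricted class of estimators. The bounds for all polynomial-time algorithms assume that the problem without cues is hard.

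### 1.4 Organization

Section 2 gives the model and Section 3 the algorithm. Section 4 contains the error analysis and the lower bounds. Section 5 treats unreliable cues, Section 6 evaluates $m^*$ in two examples, and Section 7 concludes. The longer proofs are in the appendices.

### 1.5 Notation and Nomenclature

We write $G_{uv}$ for the indicator of the edge $uv$, and $\triangle$ for symmetric difference. We also set

$$
\rho=\frac pq,\quad \bar\rho=\frac{p(1-q)}{q(1-p)},\quad L=\log\frac1\kappa,\quad h_s=\frac{(p-q)^2}{p}\rho^s,\quad \psi(s)=\log M_s .
$$

Then $\lambda_s=K\kappa^sh_s=\lambda_0(\kappa\rho)^s$. The Kullback–Leibler divergence of $\mathrm{Bern}(p)$ from $\mathrm{Bern}(q)$ is $d$. The constants $c_0,c_1,\dots$ depend only on the fixed parameters of the statement in which they occur.

## 2 Model and Problem Definition

The nodes are $V=\{1,\dots,n\}$ together with a set $C$ of $m$ cues. The labels $\sigma_v$, $v\in V$, are independent $\mathrm{Bern}(\kappa)$, and cues have label 1. Nodes with label 1 are *members*. Given the labels, edges are independent, with probability $p$ between two members and $q$ otherwise. This is the model of [1] with independent labels, conditioned on the cue set. The parameters are known.

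We seek $S=\{v\in V:\sigma_v=1\}$, whose expected size is $K=\kappa n$. The error of an estimate $\widehat S$ is

$$\mathcal E=\mathbb E|\widehat S\triangle S|/K .$$

Throughout, $0<q<p\le1-\delta$ for a fixed $\delta>0$, $L\ge2$, and $\kappa\rho\le1$. Asymptotic statements concern any sequence of parameters such that, for a fixed $\eta>0$,

$$
\kappa\to0,\qquad \lambda_0\to\infty,\qquad \lambda\le\kappa^\eta. \tag{R}
$$

The second condition says that a node is easy to classify once the other labels are known. The third places the instance below the barrier. Together they imply $\kappa\rho=\lambda/\lambda_0\to0$.

If $v$ has $X_v$ neighbours in $C$, the likelihood ratio of its edges to $C$ is $\ell(X_v)$, where

$$\ell(x)=\rho^x\Big(\frac{1-p}{1-q}\Big)^{m-x},\qquad \mathbb E[\ell(X_v)^s\mid\sigma_v=1]=M_s^m .$$

Let $W$ be the collection of edge indicators that involve a cue. For $D\ge1$, let $\mathcal F_D$ consist of all functions

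$$f=\sum_F f_F(W)\prod_{e\in F}G_e ,$$

where $F$ ranges over sets of pairs in $V$ that touch at most $D$ nodes. The coefficients $f_F$ are arbitrary functions of $W$. This class contains all polynomials of degree $D/2$ and all weighted counts of subgraphs on $D$ nodes. As in [5], define

$$\mathrm{Corr}_D=\sup_{f\in\mathcal F_D}\frac{\mathbb E[f\sigma_1]}{\sqrt{\kappa\,\mathbb E f^2}} .$$

The least mean squared error for $\sigma_1$ in this class is $\kappa(1-\mathrm{Corr}_D^2)$. So $\mathrm{Corr}_D\to0$ means that the class is asymptotically no better than the estimate zero.

## 3 Message Passing Algorithm for Detection with Perfect Side-information

The algorithm passes linear messages along paths whose nodes have prescribed numbers of cue neighbours. A higher requirement removes more non-members, but it also leaves fewer paths inside the community. We balance the two effects.

Let $P_j=\mathbb P(\mathrm{Bin}(m,p)\ge j)$. On $[0,m]$, let $a(x)$ be the piecewise linear interpolation of the values $a(j)=\log(\lambda_0P_j)$, and let $g(x)=\log(\kappa\rho\,\ell(x))$. Choose $x^*$ to maximize $\min\{a,a+g\}$, and put

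$$
t=\lceil\log\bar\rho\rceil,\qquad x=\frac{\lfloor tx^*\rfloor}{t},\qquad j_k=\lfloor kx\rfloor-\lfloor(k-1)x\rfloor\quad(1\le k\le t).
$$

The integers $j_k$ have average $x$ and are spread as evenly as possible. This device comes from the caterpillars of [9].

**Algorithm 1.**

1. Set $r=\lceil6L\rceil+1$ and $n_0=\lfloor n/(rt)\rfloor$. Fix $r$ disjoint groups in $V$, each made of $t$ disjoint layers of $n_0$ nodes. Perform steps 2–4 in each group.
2. Let $U_k$ be the set of nodes $u$ in layer $k$ with $X_u\ge j_k$.
3. Set $y_u=1$ on $U_t$. For $k=t-1,\dots,1$ and $u\in U_k$, set $y_u=\sum_{u'\in U_{k+1}}(G_{uu'}-q)y_{u'}$.
4. For every $v\in V$ outside the group compute
$$Y_v=\frac1\mu\sum_{u\in U_1}(G_{vu}-q)y_u,\qquad \mu=\prod_{k=1}^tK_k(p-q),\quad K_k=n_0\kappa P_{j_k}.$$
The group votes for $v$ if $Y_v\ge1/2$.
5. Output each node that wins a majority among the groups not containing it.

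Once its parameters are computed, the algorithm takes $O(|E|+nL)$ arithmetic operations, where $E$ is the edge set.

## 4 Asymptotic Error Analysis

We first bound the error of Algorithm 1 and then prove the converse. Subsection 4.2 combines the two.

**Proposition 1.** *There is a constant $c_0$ such that, if $\Lambda(m)\ge32c_0L^5$, then*

$$\mathbb E[Y_v\mid\sigma_v]=\sigma_v,\qquad \mathrm{Var}(Y_v\mid\sigma_v)\le c_0L^5/\Lambda(m).$$

The proof is in Appendix A.

**Theorem 1.** *If $\Lambda(m)\ge32c_0L^5$, then Algorithm 1 has $\mathcal E\le\kappa$.*

*Proof.* By Chebyshev's inequality each vote is wrong with probability at most $1/8$. Given $\sigma_v$, the votes on $v$ depend on disjoint sets of labels and edges, so they are independent. There are at least $6L$ of them. The majority is therefore wrong with probability at most $(4\cdot\frac18\cdot\frac78)^{3L}\le\kappa^2$. Hence $\mathcal E\le n\kappa^2/K=\kappa$. ∎

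The class $\mathcal F_D$ captures this algorithm. The product $f$ of the values $Y_1$ from $r-1$ groups lies in $\mathcal F_{rt}$. If $\Lambda(m)/L^6\to\infty$ and $\kappa\to0$, Proposition 1 gives $\mathbb E f\sigma_1=\kappa$ and $\mathbb Ef^2=(1+o(1))\kappa$. Thus $\mathrm{Corr}_{rt}\to1$, with $rt=O(L^2)$.

### 4.1 Limitation of Low-degree Estimators

Given $W$, the labels are independent with unequal probabilities. The main step is an inequality for such priors, in which the exponent $1+s$ replaces the usual exponent 2.

**Proposition 2.** *Consider the model without cues, with independent labels $\sigma_v\sim\mathrm{Bern}(\pi_v)$, $0<\pi_v<1$. For $f\in\mathcal F_D$ and $s\in[0,1]$,*

$$
(\mathbb E f\sigma_1)^2\le\mathbb Ef^2\ \sum_H\Big(\frac{16h_s}{\delta}\Big)^{e(H)}\prod_{v\in V(H)}2\pi_v^{1+s}. \tag{2}
$$

*The sum is over connected graphs $H$ with $1\in V(H)\subseteq V$ and at most $D$ nodes, and $e(H)$ is the number of edges.*

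*Sketch of proof.* We use the orthogonal expansion of Sohn and Wein [6]. It bounds the contribution of $H$ using a chosen configuration of labels on $V(H)$. We choose the most likely configuration given that the edges of $H$ are present. Reaching it requires flipping labels, and each flip creates new edges, which may change the target configuration. However, the target set of members can only grow with $H$. No label is therefore flipped more than twice, and the expansion stays small. The full proof is in Appendix B.

**Theorem 2.** *Let $s\in[0,1]$. If $\lambda_sM_s^m(1+16h_s/\delta)^D\le\delta/400$, then*

$$\mathrm{Corr}_D^2\le 8\lambda_sM_s^m/\lambda_0 .$$

*Proof.* Apply Proposition 2 conditionally on $W$, with

$$\pi_v=\frac{\kappa\ell(X_v)}{1-\kappa+\kappa\ell(X_v)}\le2\kappa\ell(X_v).$$

By Cauchy–Schwarz over $W$, $\kappa\,\mathrm{Corr}_D^2$ is at most the expectation of the sum in (2). The $\pi_v$ are independent, and

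$$2\,\mathbb E\pi_v^{1+s}=2\,\mathbb E[\sigma_v\pi_v^s]\le\xi:=4\kappa^{1+s}M_s^m .$$

Put $b=16h_s/\delta$. Every connected graph contains a spanning tree, and $k^{k-2}/(k-1)!\le e^{k-1}$. Hence

$$
\kappa\,\mathrm{Corr}_D^2\le\sum_{k=1}^D\binom{n-1}{k-1}k^{k-2}b^{k-1}(1+b)^{\binom k2}\xi^k
\le\xi\sum_{k\ge1}\big(en\xi b(1+b)^D\big)^{k-1}.
$$

Since $n\xi b=64\lambda_sM_s^m/\delta$, the ratio of the series is below $1/2$. So $\mathrm{Corr}_D^2\le8\kappa^sM_s^m$, and $\kappa^s\le\lambda_s/\lambda_0$. ∎

### 4.2 Detection Performance

**Lemma 1.** *For $0<s\le s'$,*

$$
sd\le\psi(s)\le s(1+s)\rho^sd,\qquad \psi(s')\le(s'/s)^2\rho^{s'-s}\psi(s). \tag{3}
$$

*For $0<s\le1$,*

$$
\frac s2h_s\le M_s-1\le\frac2\delta h_s,\qquad 1+\frac{16h_s}\delta\le M_s^{32/(s\delta)}. \tag{4}
$$

*If $\rho$ is bounded, then $d=\Theta(h_0)$. In that case the log-likelihood ratio of one edge is bounded, and its mean and variance are $O(d)$ under either edge probability.*

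*Proof.* Let $Z$ be the likelihood ratio of one edge under $\mathrm{Bern}(q)$. Then $\mathbb EZ=1$, $M_s=\mathbb EZ^{1+s}$ and $d=\mathbb EZ\log Z$. Taylor's formula gives

$$M_s-1=s(1+s)J_s,\qquad d=J_0,\qquad J_s=\mathbb E\,(Z-1)^2\!\int_0^1(1-u)(1-u+uZ)^{s-1}du .$$

As $1-u+uZ\le\rho$, we have $J_{s'}\le\rho^{s'-s}J_s$ for $0\le s\le s'$. This gives both upper bounds in (3), using $\log(1+cy)\le c\log(1+y)$ for $c\ge1$. The lower bound is Jensen's inequality.

Let $s\le1$. The event $Z=\rho$ alone gives $J_s\ge h_s/2$. Using $1-u+uZ\ge uZ$ gives

$$M_s-1\le\mathbb E(Z-1)^2Z^{s-1}\le h_s+h_0/\delta.$$

These prove the first part of (4), and Bernoulli's inequality gives the second.

Finally, $h_0/2\le d\le\psi(1)\le2\rho h_0/\delta$. Either variance is at most $p\log^2\bar\rho\le\rho^2h_0/\delta^2$. The reverse divergence is at most $(p-q)^2/(p(1-p))\le h_0/\delta$. ∎

The *counting test* with margin $\epsilon$ accepts $v$ when $\log\ell(X_v)\ge(1+\epsilon/2)L$. We can now state the main result.

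**Theorem 3.** *Assume (R).*

**(a)** *Suppose $\lambda_0\ge\kappa^{-\eta}$, and let $\omega=c_1\log(e\rho)(\log L)/L$ for a large enough constant $c_1$.*

- *If $m\ge e^{\omega}m^*$, Algorithm 1 has $\mathcal E\to0$.*
- *If $m+c_1D\le e^{-\omega}m^*$, then $\mathrm{Corr}_D\to0$.*

*Moreover, with $s_0=\log\lambda_0/\log(\lambda_0/\lambda)$,*

$$c_2^{-1}K\kappa^{s_0}\le m^*\le c_2L\,(1+K\kappa^{s_0}). \tag{5}$$

**(b)** *Suppose $\rho$ is bounded, and fix $\epsilon\in(0,1)$.*

- *If $m\ge(1+\epsilon)m^*$, an algorithm with $O(|E|+nL)$ operations has $\mathcal E\to0$.*
- *If $m\le(1-\epsilon)m^*$ and $D=o(m^*)$, then $\mathrm{Corr}_D\to0$.*

*If in addition $\log\lambda_0=o(L)$, then $m^*\sim L/d$.*

Since $\log\rho\le L$, we always have $e^\omega\le L^{2c_1}$. Also $e^\omega\to1$ whenever $\log\rho=o(L/\log L)$.

*Proof.* (a) Let $L'=\log(\lambda_0/\lambda)\in[2\eta L,L]$. Then $\log(1/\lambda_s)=L'(s-s_0)$ and $s_0\in[\eta,1-\eta]$. Put $\Delta=7(\log L)/L'$, which is eventually below $\eta/2$, and $\theta=1+2\Delta/\eta$. Choose $c_1\ge32/(\eta\delta)$ so that $\theta^3\rho^\Delta\le e^\omega$. By (3),

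$$\theta\,\psi(s')\le e^\omega\psi(s)\qquad\text{whenever }\eta/2\le s\le s'\le s+\Delta. \tag{6}$$

Suppose $m\ge e^\omega m^*$. For $s\le s_0-\Delta$ we have $\lambda_s\ge L^7$. For larger $s$, let $s'$ be its image under the increasing affine map of $[s_0-\Delta,1]$ onto $[s_0,1]$. By (6) and (1),

$$m\psi(s)\ge\theta m^*\psi(s')\ge\theta L'(s'-s_0)\ge L'(s-s_0+\Delta).$$

Thus $\Lambda(m)\ge L^7$, and Theorem 1 applies.

For the converse, let $s\in[s_0,1]$ attain $m^*$. Let $s'$ be its image under the increasing affine map of $[s_0,1]$ onto $[s_0+\Delta,1]$. Then

$$(m+c_1D)\psi(s')\le\theta^{-1}m^*\psi(s)=\theta^{-1}L'(s-s_0)\le L'(s'-s_0-\Delta).$$

So $\lambda_{s'}M_{s'}^{m+c_1D}\le L^{-7}$. By (4), Theorem 2 applies at $s'$.

To prove (5), note that $h_{s_0}=1/(K\kappa^{s_0})$. By (4), $\psi(s)\ge\log(1+\eta h_{s_0}/2)$ on $[s_0,1]$, which gives the upper bound. At $s=s_0+1/L$ the numerator in (1) is at least $2\eta$ and the denominator is at most $2eh_{s_0}/\delta$. This gives the lower bound.

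(b) Run Algorithm 1 if the hypothesis of Theorem 1 holds, and the counting test otherwise. By passing to subsequences we may assume that $(\log\lambda_0)/L$ converges. If the limit is positive, part (a) applies with a smaller $\eta$, and $\omega\to0$.

Suppose the limit is zero. Then $sL-o(L)\le\log(1/\lambda_s)\le sL$. Applying (3) with $s$ fixed and arbitrarily small gives $m^*\sim L/d$. Fix $s\in(0,1]$ so small that

$$(1-\epsilon)(1+s)\rho^s\le1-\epsilon/2. \tag{7}$$

For $m\le(1-\epsilon)m^*$ and $D=o(m^*)$ we get $\lambda_sM_s^{m+32D/(s\delta)}\le e^{-s\epsilon L/2+o(L)}$, so Theorem 2 applies.

Now let $m\ge(1+\epsilon)m^*$. A non-member passes the counting test with probability at most $\kappa^{1+\epsilon/2}$, by Markov's inequality. For a member, $\log\ell(X_v)$ has mean $md\ge(1+\epsilon-o(1))L$ and variance $O(md)$. It therefore passes with probability $1-o(1)$. ∎

### 4.3 Limitation of All Polynomial-time Algorithms

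We now assume only that the barrier without cues is real.

**Conjecture 1.** *Under (R), with $\rho$ bounded, $K\ge n^{\Omega(1)}$ and $m=0$, no randomized polynomial-time algorithm has $\mathcal E\to0$.*

This is the planted dense subgraph recovery conjecture [7, 8], stated for the error $\mathcal E$ and for the range (R). It specifies no sharp constant, yet it yields one in case (ii) below.

**Theorem 4.** *Assume (R) with $\rho$ bounded. Suppose that either*

1. *(i) $m\le c_3m^*$, where $c_3>0$ is a small constant depending on $\eta$ and the bound on $\rho$; or*
2. *(ii) $\log\lambda_0=o(L)$ and $m\le(1-\epsilon)m^*$ for a fixed $\epsilon\in(0,1)$.*

*Then there are parameters $(n',\kappa',p,q)$ satisfying (R), possibly with a smaller $\eta$, such that $\kappa'n'\sim K$ and the following holds. Any algorithm with $m$ cues and error $\mathcal E$ yields an algorithm without cues for the new parameters, with error at most $\mathcal E+o(1)$. The new algorithm makes one call to the old one and takes $\mathrm{poly}(n)$ further time.*

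*In particular, if $K\ge n^{\Omega(1)}$ and Conjecture 1 holds, no polynomial-time algorithm with $m$ cues has $\mathcal E\to0$.*

*Sketch of proof.* We generate an instance with cues and reveal every node whose posterior probability exceeds a level $\kappa'$. Revealed members act as new cues, and we repeat. The cascade stops after $o(K)$ members. Random thinning then makes the remaining posteriors equal, and an instance without cues can be substituted for what is left. The full proof is in Appendix C.

## 5 Imperfect Side Information

Now let $C$ consist of $m$ members and some non-members, in unknown random positions. Let $K_0=K+m$ be the expected size of the whole community. Following [1], take $|C|\sim\alpha K_0$ and $m\sim\alpha\beta K_0$, with $\alpha\in(0,1)$ and $\beta\in(0,1]$ fixed. Perfect cues correspond to $\beta=1$.

**Theorem 5.** *Let $\kappa\to0$, let $\rho$ be bounded, and let $K_0d/L\to\gamma\in(0,\infty)$.*

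**(a)** *If $\gamma>1/(\alpha\beta)$, a linear-time algorithm has $\mathcal E\to0$.*

**(b)** *If $\gamma<1/(\alpha\beta)$, then $\mathrm{Corr}_D\to0$ for $D=o(K)$. If also $K\ge n^{\Omega(1)}$ and Conjecture 1 holds, no polynomial-time algorithm has $\mathcal E\to0$.*

**(c)** *If $\gamma>2/(1+\alpha\beta)$, exhaustive search has $\mathcal E\to0$.*

The proof is in Appendix D. For perfect cues, part (c) is the information limit of [13], with the cue edges taken as features.

The interval $2/(1+\alpha\beta)<\gamma<1/(\alpha\beta)$ is never empty, so a hard phase remains for every $\alpha<1$. This is consistent with [1], where a fixed SNR and $\kappa\to0$ force $\gamma\to\infty$. In the notation of that paper, the cues move the barrier from $\lambda=1/e$ to

$$\lambda\sim\frac{2\kappa\log(1/\kappa)}{\alpha\beta}.$$

## 6 Examples

### 6.1 Nearly equal edge probabilities

Assume (R), $\rho\to1$ and $(\log\lambda_0)/L\to\tau\in[0,1)$. The formula for $J_s$ in Lemma 1 gives $\psi(s)\sim s(1+s)d$ uniformly on $(0,1]$. Hence

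$$
\frac{m^*d}{L}\to\sup_{0<s\le1}\frac{s-\tau}{s(1+s)}=
\begin{cases}(\sqrt{1+\tau}-\sqrt\tau)^2,&\tau\le1/3,\\ (1-\tau)/2,&\tau\ge1/3.\end{cases}
$$

The counting test, which uses $L/d$ cues, matches this only at $\tau=0$. The second-moment rule, which is the choice $s=1$, matches it only for $\tau\ge1/3$.

### 6.2 Polynomial scaling

Let $K=n^k$, $Kp=n^x$ and $nq=n^y$, with $k<1$, $p\ge2q$ and $0<x<\min\{y/2,ky\}$. By (5),

$$m^*=n^{(ky-x)/(y-x)+o(1)} .$$

For $k<1/2$ the exponent reaches zero at $x=ky$, the log-density threshold of [9].

Take $K=n^{1/2}$, $p=n^{-1/3}$ and $q=n^{-1/2}$. The second-moment rule predicts about $n^{1/6}$ cues. A typical member has no cue neighbour until there are about $n^{1/3}$ cues. The critical number is $n^{1/4+o(1)}$.

## 7 Conclusions and Future Extensions

The value of cues is governed by a fractional moment of their likelihood ratio, whose order is selected by (1). This one criterion covers the $\lambda$ barrier and the log-density threshold, up to logarithmic factors, as well as the regime of [1].

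Two questions remain open. The first is to obtain the sharp constant for all polynomial-time algorithms when $\lambda_0$ is a power of $1/\kappa$, where Theorem 4 gives only the order. The second is to remove the logarithmic gap when $p/q$ is a power of $1/\kappa$.

## Appendix A: Proof of Proposition 1

Write $\Lambda=\Lambda(m)$ and $\Gamma=\Lambda/(e^3L)$. The symbols $x$ and $j_k$ are those of Section 3.

**Lemma 2.** *We have $a(x)\ge\log\Gamma$, $a(x)+g(x)\ge\log\Gamma$ and $g(x)\le0$.*

*Proof.* Fix $s\in[0,1]$. Let $N_s=\max_jP_j\ell(j)^s$ and $X\sim\mathrm{Bin}(m,p)$. Since $\ell$ is increasing, $\mathbb P(\ell(X)^s\ge y)\le N_s/y$. Put $\theta=1-1/L$. Integrating this tail bound gives

$$1\le M_{\theta s}^m=\mathbb E\,\ell(X)^{\theta s}\le N_s^\theta/(1-\theta)=LN_s^\theta .$$

As $L^{1/\theta}\le eL$, it follows that $N_s\ge M_{\theta s}^m/(eL)$. Also $\lambda_s=\lambda_{\theta s}(\kappa\rho)^{s/L}\ge\lambda_{\theta s}/e$. Therefore

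$$\max_j\,\big(a(j)+sg(j)\big)=\log(\lambda_sN_s)\ge1+\log\Gamma\qquad\text{for all }s\in[0,1].$$

Binomial tails are log-concave, so $a$ is concave. The function $g$ is affine. The minimax theorem now gives $\min\{a(x^*),a(x^*)+g(x^*)\}\ge1+\log\Gamma$.

Passing from $x^*$ to $x$ does not decrease $a$, and it decreases $g$ by at most $(\log\bar\rho)/t\le1$. This proves the first two claims. Finally, $g(0)\le0$ and $a$ is strictly decreasing. The maximizer $x^*$ therefore cannot lie where $g>0$, so $g(x)\le g(x^*)\le0$. ∎

Put $A_k=e^{-a(j_k)}$ and $B_k=e^{-g(j_k)}$.

**Lemma 3.** *For every interval $I\subseteq\{1,\dots,t\}$,*

$$h_0\prod_{k\in I}A_k\le\frac{3L}\delta e^{-|I|a(x)},\qquad \frac1\rho\prod_{k\in I}B_k\le\frac1\delta e^{-|I|g(x)} .$$

*If $1\in I$, the first inequality holds without the factor $h_0$. If $t\in I$, the second holds without the factor $1/\rho$.*

*Proof.* Let $\varepsilon_I=\sum_{k\in I}j_k-|I|x$. The sum telescopes, so $|\varepsilon_I|<1$. Also $\varepsilon_I\le0$ if $1\in I$. Since $tx$ is an integer, $\varepsilon_I\ge0$ if $t\in I$.

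We have $\prod_IB_k=e^{-|I|g(x)}\bar\rho^{-\varepsilon_I}$ and $\bar\rho\le\rho/\delta$. This proves the claims about $B_k$.

The claims about $A_k$ are immediate if $x$ is an integer, because $h_0\le1$. Otherwise let $j=\lfloor x\rfloor<m$. Every $j_k$ lies in $\{j,j+1\}$, so

$$\prod_IA_k=e^{-|I|a(x)}(P_j/P_{j+1})^{\varepsilon_I}.$$

It remains to show that $h_0P_j/P_{j+1}\le3L/\delta$. From $g(j)\le0$ we get

$$j(1-1/\rho)\le j\log\rho\le L+(m-j)/\delta.$$

Comparing consecutive binomial probabilities and using $h_0=p(1-1/\rho)^2$,

$$h_0\frac{P_j}{P_{j+1}}\le h_0\Big(1+\frac{j+1}{(m-j)p}\Big)\le2+L+\frac1\delta\le\frac{3L}\delta.\qquad∎$$

*Proof of Proposition 1.* We have $r,t=O(L)$ and $n\ge\lambda_0\ge\Lambda$. So for large $c_0$ the layers are nonempty and $\chi:=n/n_0=O(L^2)$.

The quantity $\mu Y_v$ is a sum over paths $v=u_0,u_1,\dots,u_t$, with $u_k$ in layer $k$, of

$$\prod_{k=1}^t\mathbf 1(X_{u_k}\ge j_k)\,(G_{u_{k-1}u_k}-q).$$

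Given the labels, distinct edges are independent and $G_{uu'}-q$ has mean $(p-q)\sigma_u\sigma_{u'}$. This gives the mean of $Y_v$.

For the second moment take two paths $(u_k)$ and $(u_k')$. Give position $k$ the type $*$ if $u_k\ne u_k'$, and the type $\sigma_{u_k}$ otherwise. Position 0 has type $\sigma_v$. Call the link between two consecutive positions a step.

A step touching a $*$ uses two distinct edges, so it contributes zero unless all their endpoints are members. Thus both nodes at a $*$ must be members, and a 0 cannot be adjacent to a $*$. Any other step uses one edge twice. It contributes at most $p$ if both types are 1, and at most $q$ otherwise. Also,

$$\mathbb P(X_u\ge j\mid\sigma_u=0)\le P_j/\ell(j).$$

Fix the word of types, sum over nodes and labels, and divide by $\mu^2$. The result is at most the product of the following factors.

| Position $k\ge1$ | Factor | Step | Factor |
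|---|---|---|---|
| type $*$ | $1$ | touching a $*$ | $1$ |
| type 1 | $1/K_k=\chi h_0A_k$ | between two 1s | $1/h_0$ |
| type 0 | $\chi h_0A_k\cdot\rho B_k$ | touching a 0 | $1/(\rho h_0)$ |

Let $I\subseteq\{1,\dots,t\}$ be a maximal interval without a $*$. Its steps supply $|I|$ factors $1/h_0$ if $1\in I$, and $|I|-1$ otherwise. By Lemma 3, its factors $\chi$, $h_0^{\pm1}$ and $A_k$ multiply to at most $(3L/\delta)(\chi e^{-a(x)})^{|I|}$.

Let $J\subseteq\{1,\dots,t\}$ be a maximal interval of 0s. It is touched by $|J|$ steps if $t\in J$, and by $|J|+1$ otherwise. Different such intervals share no step. By Lemma 3, its factors $\rho^{\pm1}$ and $B_k$ multiply to at most $\delta^{-1}e^{-|J|g(x)}$. A leftover factor $1/\rho$ at the first step may be dropped.

By Lemma 2, a word in which $i$ of the positions $1,\dots,t$ differ from $*$ therefore contributes at most $z^i$, where $z=3L\chi/(\delta^2\Gamma)$. The word with $i=0$ contributes only if $\sigma_v=1$. Hence

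$$\mathrm{Var}(Y_v\mid\sigma_v)\le(1+2z)^t-1 .$$

Since $tz=O(L^5/\Lambda)$, the claim follows for large enough $c_0$. ∎

## Appendix B: Proof of Proposition 2

**Step 1: a lower bound on $\mathbb Ef^2$.** Write $f=\phi\big((G_e-q)/(p-q):e\big)$ with $\phi$ multilinear. Each monomial of $\phi$ touches at most $D$ nodes. For an edge set $F$, let $\phi_F(\sigma)$ be the derivative of $\phi$ in all the variables of $F$, evaluated at $z_{uv}=\sigma_u\sigma_v$. Taylor expansion at that point gives

$$f=\sum_F\phi_F(\sigma)\prod_{e\in F}\frac{G_e-\mathbb E[G_e\mid\sigma]}{p-q}.$$

Given $\sigma$ these products are orthogonal, and $\mathrm{Var}(G_{uv}\mid\sigma)/(p-q)^2\ge(\delta/h_1)\rho^{\sigma_u\sigma_v}$.

Let $H$ be a connected graph containing node 1. It is determined by its edge set, and we write $\phi_H$ for the corresponding derivative. For $I\subseteq V(H)$, let $e_H(I)$ count the edges of $H$ inside $I$. Define

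$$T(H,I)=\mathbb E[\phi_H(\sigma)\mid S\cap V(H)=I],\qquad w(H,I)=\rho^{e_H(I)}\prod_{v\in I}\pi_v\prod_{v\in V(H)\setminus I}(1-\pi_v).$$

For any choice of one set $I_H$ for each $H$, orthogonality and Jensen's inequality give

$$\mathbb Ef^2\ge\sum_H(\delta/h_1)^{e(H)}\,w(H,I_H)\,T(H,I_H)^2. \tag{8}$$

**Step 2: the choice of $I_H$.** Maximizing $w(H,I)$ over $I\subseteq V(H)$ is the same as maximizing

$$\Phi_H(I)=e_H(I)\log\rho+\sum_{v\in I}\log\frac{\pi_v}{1-\pi_v}.$$

Let $H\subseteq H'$, and let $I$ and $I'$ be maximizers for $H$ and $H'$. An edge of $H$ inside $I$ but not inside $I\cap I'$ is an edge of $H'$ inside $I\cup I'$ but not inside $I'$. Since $\rho>1$,

$$\Phi_{H'}(I\cup I')-\Phi_{H'}(I')\ge\Phi_H(I)-\Phi_H(I\cap I')\ge0 .$$

So $I\cup I'$ is also a maximizer for $H'$. Taking $H'=H$ shows that there is a largest maximizer, which we call $I_H$. The general case then shows that

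$$H\subseteq H'\ \Longrightarrow\ I_H\subseteq I_{H'}. \tag{9}$$

Put $\pi(H)=\prod_{v\in V(H)}\pi_v$. Comparing $I_H$ with $\{v\in V(H):\pi_v>1/2\}$ gives $w(H,I_H)\ge2^{-|V(H)|}$. Comparing it with $V(H)$ gives $w(H,I_H)\ge\rho^{e(H)}\pi(H)$. A weighted geometric mean of the two bounds gives

$$w(H,I_H)\ge2^{-|V(H)|}\big(\rho^{e(H)}\pi(H)\big)^{1-s}. \tag{10}$$

**Step 3: flipping one label.** Let $v\in V(H)$, let $\sigma'$ be $\sigma$ with the label of $v$ flipped, and let $\varepsilon=\sigma_v-\sigma_v'\in\{\pm1\}$. Only the variables $z_{vu}$ change, and their values under $\sigma$ and $\sigma'$ differ by $\varepsilon\sigma_u$. By multilinearity,

$$\phi_H(\sigma)=\sum_N\varepsilon^{|N|}\Big(\prod_{u\in N}\sigma_u\Big)\phi_{H+vN}(\sigma').$$

Here $N$ ranges over the subsets of $V\setminus\{v\}$ containing no $H$-neighbour of $v$, including the empty set. The graph $H+vN$ is obtained by joining $v$ to every node of $N$.

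Fix the labels on $V(H)$, average over the others, and multiply by $\pi(H)$. Each new node $u$ is conditioned to be a member and brings a factor $\pi_u$. Thus

$$\pi(H)T(H,I)=\sum_{N:\,N\cap V(H)\subseteq I}\pm\,\pi(H+vN)\,T\big(H+vN,\ (I\triangle\{v\})\cup N\big). \tag{11}$$

**Step 4: iteration.** Let $H_0$ be the single node 1. Then $\mathbb E f\sigma_1=\pi(H_0)T(H_0,\{1\})$. Whenever a term has $I\ne I_H$, apply (11) at the smallest node of $I\triangle I_H$. This produces a tree of terms, and $H$ only grows along each branch.

A node enters $H$ with label 1. Its first flip sets the label to 0. A second flip happens only when the node belongs to the current $I_H$. By (9) it then belongs to all later sets $I_H$, so it is never flipped again. Hence the tree is finite, and its leaves have the form $(H,I_H)$.

For a branch ending at $H$, mark each edge of $H$ with the endpoint whose flip created it, and with whether that flip was the first or the second. There are four possible marks. The marked graph determines the branch: the next node to be flipped is determined by the history, and the set $N$ can be read from the marks. So at most $4^{e(H)}$ branches end at $H$, and

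$$|\mathbb Ef\sigma_1|\le\sum_H4^{e(H)}\pi(H)\,|T(H,I_H)| .$$

Graphs with more than $D$ nodes have $\phi_H=0$ and can be omitted. Cauchy–Schwarz and (8) now give

$$(\mathbb Ef\sigma_1)^2\le\mathbb Ef^2\sum_H\Big(\frac{16h_1}\delta\Big)^{e(H)}\frac{\pi(H)^2}{w(H,I_H)} .$$

Substituting (10) and using $h_1\rho^{s-1}=h_s$ proves (2). ∎

## Appendix C: Proof of Theorem 4

**Parameters.** Put $\kappa'=\kappa^\zeta/\lambda_0$ and $n'=\lceil(K+3K^{2/3})/\kappa'\rceil$. We choose constants $\zeta,s>0$ such that $\kappa/\kappa'\to0$ and

$$\lambda_0(\kappa/\kappa')^sM_s^m\to0. \tag{12}$$

In both cases $m^*\le L/d$, by (3).

- In case (i), take $\zeta=\eta/2$ and $s=4/\eta$. Since $\kappa\lambda_0\le\lambda\le\kappa^\eta$, we have $\kappa/\kappa'\le\kappa^{\eta/2}$ and $\lambda_0(\kappa/\kappa')^s\le\kappa$. By (3), $M_s^m\le\kappa^{-1/2}$ if $c_3$ is small.
- In case (ii), take $\zeta=\epsilon/4$ and $s$ as in (7). The left side of (12) is then at most $e^{-s\epsilon L/4+o(L)}$.

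As $K\ge\lambda_0\to\infty$, we have $\kappa'n'\sim K$. The new value of $\lambda_0$ is asymptotic to the old one, and the new value of $\lambda$ is $O(\kappa^\zeta)$. So the new parameters satisfy (R).

**Exploration.** We expose members one at a time, as in the analysis of bootstrap percolation in [14]. Initially all nodes of $V$ are *hidden*, and a queue holds the cues. At each step, remove a member from the queue and read its edges to the hidden nodes.

For hidden $v$, let $\ell_v$ be the likelihood ratio of its edges read so far, and let $\pi_v=\kappa\ell_v/(1-\kappa+\kappa\ell_v)$. After each step, reveal the label of every hidden node with $\pi_v>\kappa'$, and add the revealed members to the queue. Stop when the queue is empty, and let $U$ be the set still hidden.

*Few members are revealed.* Let $k_0=\lceil1/d\rceil$. By Lemma 1, $k_0=o(K)$. Condition on all labels. The successive edges read at a hidden member can be taken from its own sequence of independent $\mathrm{Bern}(p)$ variables. Along that sequence $\ell_v^s$ is a submartingale, with mean $M_s^k$ after $k$ terms.

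A node is revealed only if $\ell_v>\kappa'/(2\kappa)$. By Doob's inequality, the expected number of members revealed in the first $m+k_0$ steps is at most

$$K(2\kappa/\kappa')^sM_s^{m+k_0}=o(k_0).$$

Here we used (12), $Kd=O(\lambda_0)$ and $M_s^{k_0}=O(1)$. So with probability $1-o(1)$ fewer than $k_0$ members are revealed in these steps, and the queue empties by then. In particular $|S\cap U|\ge(1-o(1))K$ with probability $1-o(1)$.

*The conditional law.* The event $\{U=U_0\}$ is determined by the labels outside $U_0$ and the edges not inside $U_0$. Condition on $U$ and on all these data. Every member outside $U$ has been processed, and edges to non-members carry no information. By Bayes' rule the labels in $U$ are therefore independent $\mathrm{Bern}(\pi_v)$, with $\pi_v\le\kappa'$. Given those labels, the edges inside $U$ have their original law.

**The reduction.** Let $G'$ be the input graph, with parameters $(n',\kappa',p,q)$, no cues, and community $S'$.

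1. Generate an independent instance with $m$ cues and run the exploration. Discard the labels in $U$ and the edges inside $U$.
2. Put each $v\in U$ into a set $U'$ independently with probability $\pi_v/\kappa'$. If $|U'|>n'$, abort and output the empty set.
3. Identify $U'$ with the first $|U'|$ nodes of $G'$ and copy the edges between them. Join every other pair in $U$ independently with probability $q$.
4. Run the given algorithm on the resulting graph, and output $\widehat S\cap U'$.

For the analysis, extend $G'$ by further nodes from the same model, so that step 3 is always defined. Give label 0 to $U\setminus U'$, and let $U'$ inherit its labels from $G'$. The labels in $U$ are again independent $\mathrm{Bern}(\pi_v)$. So the constructed instance, jointly with $U$, has exactly the correct law.

Given $U'$, we have $|S\cap U|\sim\mathrm{Bin}(|U'|,\kappa')$. If $|U'|>n'$, this variable exceeds $K+K^{2/3}$ with conditional probability $1-o(1)$. But $|S|\le K+K^{2/3}$ with probability $1-o(1)$. Hence an abort has probability $o(1)$.

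The expected number of nodes of $S'$ that are not embedded, counting all of them in case of an abort, is

$$\kappa'n'-\mathbb E\big[|S\cap U|\,\mathbf 1(\text{no abort})\big]=o(K).$$

Every other misclassified node lies in $\widehat S\triangle S$. Since $\kappa'n'\ge K$, the error is at most $\mathcal E+o(1)$. If $K\ge n^{\Omega(1)}$, then $n$ is polynomial in $n'$, and the last assertion follows. ∎

## Appendix D: Proof of Theorem 5

By Lemma 1, $\lambda_0=\Theta(L)$. So (R) holds, $m^*\sim L/d$, and $m/m^*\to\alpha\beta\gamma$.

**(b)** Tell the detector which cues are false. Their edges are independent $\mathrm{Bern}(q)$ variables, which can be conditioned on or simulated. Theorems 3(b) and 4(ii) then apply with the $m$ true cues.

**(a)** The number of neighbours in $C$ of a node $u\in C$ has mean $(|C|-1)q+\sigma_u(m-1)(p-q)$ and variance at most $|C|p$. Thresholding at the midpoint misclassifies $u$ with probability $O(1/\lambda_0)$. With probability $1-o(1)$ this gives a set $\widehat C$ that differs from the true cues in $o(m)$ nodes. It uses no edge touching $V$.

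Apply the counting test with $\widehat C$ as the cue set and margin $\epsilon=\alpha\beta\gamma-1$. A non-member passes with probability at most $\kappa^{1+\epsilon/2}$, whatever $\widehat C$ is. For a member, when $\widehat C$ is accurate, Lemma 1 shows that the statistic has mean $(1+o(1))md$ and variance $O(md)$. Hence $\mathcal E\to0$.

**(c)** We follow the likelihood argument of [4, 13]. Let $k=\lfloor K-K^{2/3}\rfloor$. For $T\subseteq V$, let $\mathcal L(T)$ be the sum of the edge log-likelihood ratios over the pairs inside $T$ or between $T$ and $\widehat C$. The number of these pairs is $N(|T|)$, where $N(i)=i|\widehat C|+\binom i2$. Output a $k$-set maximizing $\mathcal L$.

Condition on an accurate $\widehat C$ and on labels with $k\le|S|\le K+K^{2/3}$. For $I\subseteq S$, the sum $\mathcal L(I)$ has bounded independent terms, mean $N(|I|)d+o(KL)$ and variance $O(KL)$. By Bernstein's inequality, a deviation of $KL^{2/3}$ has probability $\exp(-\Omega(KL^{1/3}))$. So with probability $1-o(1)$,

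$$\mathcal L(I)=N(|I|)d+o(KL)\qquad\text{for all }I\subseteq S. \tag{13}$$

Fix any small $\zeta>0$ with $(1-\zeta)(1+\alpha\beta)\gamma>2$. Let $T$ be a $k$-set with $b=|T\setminus S|\ge\zeta k$. The difference $\mathcal L(T)-\mathcal L(T\cap S)$ involves

$$N_b=N(k)-N(k-b)\ge b\big(|\widehat C|+(k-1)/2\big)$$

pairs, each of edge probability $q$. Thus $N_bd\ge(1-o(1))\,b(1+\alpha\beta)\gamma L/2$. By Markov's inequality, the difference exceeds $(1-\zeta)N_bd$ with probability at most $e^{-(1-\zeta)N_bd}$.

There are at most $2^{|S|}\binom nb\le e^{b(L+O_\zeta(1))}$ such sets for each $b$. By a union bound and (13), with probability $1-o(1)$ all of them satisfy

$$\mathcal L(T)\le N(k)d-\zeta N_bd+o(KL).$$

This is smaller than the value of any $k$-subset of $S$, because $N_bd=\Omega(\zeta KL)$. So $|\widehat S\triangle S|\le2\zeta k+o(K)$ with probability $1-o(1)$. Since $\zeta$ is arbitrary and $|\widehat S\triangle S|/K\le1+|S|/K$ is uniformly integrable, $\mathcal E\to0$. ∎
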